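# On the Scarcity of Local Minimum Values of Quadratic and Piecewise Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

By a lemma of Luo and Tseng, an indefinite quadratic program with $m$ two-sided linear constraints has at most $3^m$ stationary values, and this bound is attained. We prove that at most $(3-\varepsilon)^m$ of them are local minimum values, where $\varepsilon>0$ is an absolute constant. The result holds in every dimension, needs no nondegeneracy assumption, and also covers saddle points of index up to $\varepsilon m$. The base cannot be lowered to $2.06$, even for box constraints. We give applications to piecewise linear-quadratic programs.

## 1 Introduction.

A quadratic function has at most one stationary value on the relative interior of each face of a polyhedron. This is the basis of the finiteness lemma of Luo and Tseng [7, Lemma 3.1]. Cui and Pang [5] extended the lemma to several classes of piecewise programs, in order to explain why a descent method started from many points returns few distinct values; see also [4]. Finiteness in fact holds for all semialgebraic programs, by stratification [1]. The harder question is quantitative. It is remarked in [5] that the number of values should be expected to be exponential, and the Luo–Tseng argument bounds it by the number of faces. Can the local minimum values really be that numerous?

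We show that under two-sided constraints they are exponentially fewer. Neither optimality condition gives this by itself: on a cube, the first-order condition holds on every face when the objective is $-\|x\|^2$, and the second-order condition holds on every face when it is $\|x\|^2$. Comparisons between neighboring faces save only polynomial factors, because a polynomially small fraction of the faces can be chosen with no two of them close.

The closest earlier work concerns the simplex with $m$ vertices, where the number of strict local minimizers was studied by Broom, Cannings and Vickers [3] and by Bomze, Schachinger and Ullrich [2]. Their examples have up to about $1.49^m$ such points, while their upper bounds are within a polynomial factor of the number of faces. For concave objectives, an exponential saving follows from the upper bound theorem for polytopes [9]. We have not found a published exponential saving for indefinite objectives.

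Our result has two limitations. The constant $\varepsilon$ is very small and we do not compute it. We have also been unable to prove the analogue for one-sided constraints, which is stated as a conjecture in Section 4.

## 2 Two-Sided Programs and Stationary Values.

Consider the program

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad q(x)\triangleq \tfrac12x^TQx+c^Tx\qquad\text{subject to}\quad -1\le z_i(x)\triangleq a_i^Tx+\alpha_i\le 1,\quad i=1,\dots,m,\tag{1}$$

where $Q$ is symmetric. Any system of $m$ two-sided inequalities and any number of linear equations takes this form after the equations are eliminated and the inequalities rescaled. For $I\subseteq\{1,\dots,m\}$, let $A_I$ be the matrix with rows $a_i^T$, $i\in I$, and let $T_I$ be its null space. We write $\operatorname{ind}(I)$ for the largest dimension of a subspace of $T_I$ on which $Q$ is negative definite.

A feasible point is *d(irectional)-stationary* if the directional derivative of the objective is nonnegative in every feasible direction. Let $x$ be feasible for (1), with *active set* $I\triangleq\{i\mid |z_i(x)|=1\}$ and *sign vector* $\sigma\triangleq z_I(x)\in\{\pm1\}^I$. Then $x$ is stationary if and only if there is a multiplier $w\in\mathbb R^I$ with

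$$Qx+c+A_I^Tw=0\qquad\text{and}\qquad \sigma_iw_i\ge0\ \text{ for all } i\in I.\tag{2}$$

We call $\operatorname{ind}(I)$ the *index* of $x$. Local minimizers have index zero. If $(x,\sigma,w)$ and $(x',\sigma',w')$ satisfy (2) with the same active set, then

$$q(x')-q(x)=\tfrac12\big(\nabla q(x)+\nabla q(x')\big)^T(x'-x)=-\tfrac12\sum_{i\in I}(w_i+w_i')(\sigma_i'-\sigma_i).\tag{3}$$

Thus the pair $(I,\sigma)$ determines the value, which gives the Luo–Tseng bound $3^m$.

**Proposition 1.** On the cube $[-1,1]^m$ there are quadratic functions with

(a) $3^m$ stationary values;

(b) more than $2.06^m$ local minimum values, whenever $m$ is a positive multiple of $17$.

**Proof.** A stationary point with nonzero multipliers and a nonsingular reduced Hessian persists under small changes of $c$. The gradient of its value with respect to $c$ is the point itself. Hence distinct points of this kind have distinct values after a small generic change of $c$, and it suffices to count points.

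For (a), every point of $\{-1,0,1\}^m$ is of this kind for $q(x)=-\frac12\|x\|^2$.

For (b), let $m$ be odd and $q(x)=(\sum_ix_i)^2-\frac12\|x\|^2$. Suppose that $x$ has one zero entry and equally many entries $1$ and $-1$. Then $\nabla q(x)=-x$, and the second derivative in the free coordinate equals $1$. This gives $m\binom{m-1}{(m-1)/2}$ nondegenerate local minimizers, one on each edge cut by the central hyperplane (compare [10]). For $m=17$ the count is $218790>2.06^{17}$. Direct sums give the remaining cases. $\square$

Our main result is the following.

**Theorem 2.** There is an absolute constant $\varepsilon>0$ such that, for every program (1), the function $q$ takes at most $(3-\varepsilon)^m$ values on the stationary points of index at most $\varepsilon m$. In particular, (1) has at most $(3-\varepsilon)^m$ local minimum values.

The proof has two parts. In Section 3 we show that if one active set carries almost the maximal number of sign vectors, then releasing a small random part of it opens nearly orthogonal directions of negative curvature. In Section 4 we show that three overlapping active sets of this kind produce more such directions than a small index allows.

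We use the following standard facts. Logarithms are natural, $H$ is the binary entropy function, and $\|\cdot\|_F$ is the Frobenius norm.

**(F1)** There is an absolute constant $c_0>0$ such that, for every orthogonal projection $P$ of rank $r$ in $\mathbb R^d$ and every vector $p$, at most $2^{d+1}e^{-c_0r}$ vectors $\sigma\in\{\pm1\}^d$ satisfy $\|P\sigma-p\|<\frac12\sqrt r$ [11, Corollary 2.4].

**(F2)** Let $\sigma$ be uniform on $\mathcal H\subseteq\{\pm1\}^k$ and put $\mu_j\triangleq\mathbb E[\sigma_j\mid\sigma_1,\dots,\sigma_{j-1}]$. By the chain rule for entropy and Pinsker's inequality,
$$\sum_j(\mathbb E\sigma_j)^2\le\sum_j\mathbb E\mu_j^2\le2\,(k\ln2-\ln|\mathcal H|).$$

**(F3)** If $1\le d\le N$, then at most $N$ linear inequalities on an affine space of dimension at most $d$ have at most $(eN/d)^d$ combinations of truth values.

**(F4)** A matrix $M$ has at most $\|M\|_F^2/t^2$ singular values larger than $t$. By Weyl's inequality [14], the moduli of the eigenvalues of a square product $MM'$ sum to at most $\|M\|_F\|M'\|_F$.

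**(F5)** If a function $\Phi$ of $m$ independent variables changes by at most $C$ when one variable is changed, then $\mathbb P(\Phi\le\mathbb E\Phi-t)\le e^{-2t^2/(C^2m)}$ for $t\ge0$ [8].

## 3 Stationary Points with a Common Active Set.

In this section and the next we suppose that Theorem 2 is false. For every $\varepsilon>0$ there is then a counterexample. A direct sum of copies of it, with the objectives multiplied by generic positive weights, is again a counterexample. We therefore obtain a sequence of programs with $m\to\infty$, each having a set $\mathcal F$ of stationary points such that

$$\text{their values are distinct,}\qquad\text{their indices are } o(m),\qquad \rho\triangleq|\mathcal F|/3^m=e^{-o(m)}.$$

Call a set $I$ *rich* if it is the active set of at least $\rho\,2^{|I|-1}$ points of $\mathcal F$. In this section we fix a rich set $I$. By (3), these points have distinct sign vectors, which form a set $\mathcal G\subseteq\{\pm1\}^I$ with

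$$\ln|\mathcal G|\ge|I|\ln2-o(m).\tag{4}$$

For $\sigma\in\mathcal G$, let $x(\sigma)$ be the corresponding point and fix a multiplier $w(\sigma)$. All estimates below are uniform in $I$, and the constants in $O(\cdot)$ are absolute. We fix $\beta\in(0,\frac14)$ with $H(2\beta)\le\min(c_0/16,\,1/4)$.

The multipliers of different constraints may have very different magnitudes. The first lemma finds a suitable scale for each of them.

**Lemma 3.** There are a set $I^*\subseteq I$ with $|I\setminus I^*|=o(m)$, positive numbers $t_j$ for $j\in I^*$, and a matrix $B\in\mathbb R^{I^*\times I}$ with rows of norm at most $6$, such that $\widehat w(\sigma)\triangleq(w_j(\sigma)/t_j)_{j\in I^*}$ has the following properties.

(a) For $\sigma$ uniform on $\mathcal G$, we have $\mathbb P(|\widehat w_j(\sigma)|\ge1)\ge\beta$ for every $j\in I^*$.

(b) The vectors $\widehat w(\sigma)-B\sigma$, for $\sigma\in\mathcal G$, lie in an affine subspace of dimension $o(m)$.

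**Proof.** We first show that $w(\sigma)$ is linear in $\sigma$ up to a term of low dimension. Let
$$\mathcal L\triangleq\{(A_Iv,\omega)\mid Qv+A_I^T\omega=0\},$$
and let $\mathcal E\subseteq\mathbb R^I$ be the projection of this subspace on its first component. By the symmetry of $Q$, any two pairs $(u,\omega)$ and $(u',\omega')$ in $\mathcal L$ satisfy $u^T\omega'=\omega^Tu'$. In particular, $(0,\omega)\in\mathcal L$ implies $\omega\in\mathcal E^\perp$.

Choose a matrix $W$ with $(u,Wu)\in\mathcal L$ for all $u\in\mathcal E$. Differences of the pairs $(\sigma,w(\sigma))$ belong to $\mathcal L$. Hence the vectors $w(\sigma)-W\sigma$ lie in a translate of $\mathcal E^\perp$, and $\mathcal G$ lies in a translate of $\mathcal E$. The latter gives $|\mathcal G|\le2^{\dim\mathcal E}$, so $\dim\mathcal E^\perp=o(m)$ by (4).

Let $t_j$ be the least $t\ge0$ with $\mathbb P(|w_j|>t)\le\beta$. Then $\mathbb P(|w_j|\ge t_j)\ge\beta$. Given $J\subseteq I$, at least half of the members of $\mathcal G$ have $|w_j|>t_j$ for at most $2\beta|J|$ indices $j\in J$. There are at most $e^{H(2\beta)|J|}$ subsets of $J$ of such a size. Therefore there are $J'\subseteq J$ and $\mathcal G'\subseteq\mathcal G$ with

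$$|J'|\ge\tfrac12|J|,\qquad \ln|\mathcal G'|\ge|I|\ln2-H(2\beta)|J|-o(m),\qquad |w_j(\sigma)|\le t_j\ \ (j\in J',\ \sigma\in\mathcal G').\tag{5}$$

Apply (5) first to $J=J_0\triangleq\{j\mid t_j=0\}$. By (3), two members of $\mathcal G'$ that agree outside $J'$ give the same value, and so coincide. Thus $|\mathcal G'|\le2^{|I|-|J'|}$. Since $H(2\beta)\le\frac14<\frac12\ln2$, we obtain $|J_0|=o(m)$.

For $j\in I\setminus J_0$, let $R_j$ be row $j$ of $W$ divided by $t_j$. Call $J\subseteq I\setminus J_0$ *separated* if each row $R_j$, $j\in J$, is at distance more than $6$ from the span of the other rows indexed by $J$. We claim that separated sets have size $o(m)$.

Apply (5) to a separated set $J$ and put $k\triangleq|J'|$. We may assume $k>4\dim\mathcal E^\perp$. Let $R$ be the matrix with rows $R_j$, $j\in J'$. The diagonal entries of $(RR^T)^{-1}$ are the inverse squared distances from each row to the span of the others [12, Lemma A.4]. Its trace is therefore less than $k/36$, and more than $k/2$ singular values of $R$ exceed $\sqrt{18}$.

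The vectors $(w_j(\sigma)/t_j)_{j\in J'}-R\sigma$ lie in an affine subspace of dimension less than $k/4$. Consequently there is a subspace $\Lambda\subseteq\mathbb R^{J'}$ of dimension at least $k/4$ that is orthogonal to the directions of this affine subspace and on which $\|R^T\lambda\|\ge\sqrt{18}\,\|\lambda\|$. For a suitable fixed $p\in R^T\Lambda$, all $\lambda\in\Lambda$ and $\sigma\in\mathcal G'$ then satisfy

$$\big|(R^T\lambda)^T(\sigma-p)\big|=\Big|\sum_{j\in J'}\lambda_jw_j(\sigma)/t_j\Big|\le\sqrt k\,\|\lambda\|\le\sqrt{k/18}\,\|R^T\lambda\|.$$

If $P$ is the projection onto $R^T\Lambda$, this says that $\|P\sigma-p\|\le\sqrt{k/18}<\frac12\sqrt{k/4}$. By (F1), $|\mathcal G'|\le2^{|I|+1}e^{-c_0|J|/8}$. Comparison with (5) proves the claim.

Let $h=o(m)$, with $h\ge1$, bound the sizes of separated sets, and put $r\triangleq\lceil\sqrt{hm}\,\rceil$. If $|I\setminus J_0|\le r$, we may take $I^*=\emptyset$. Otherwise we use a sampling argument as in [6]. Among any $r+1$ rows, those at distance more than $6$ from the span of the other $r$ form a separated set. A random row is therefore that far from the span of $r$ other random rows with probability at most $h/(r+1)$.

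Hence there are $r$ rows whose span is within distance $6$ of all but $mh/(r+1)=o(m)$ of the rows. Let $I^*$ index the rows within this distance, and let row $j$ of $B$ be the component of $R_j$ orthogonal to the span. Then (b) holds with dimension at most $r+\dim\mathcal E^\perp$, and (a) follows from the choice of $t_j$. $\square$

We now fix $\eta\in(0,\frac18]$ with $1/\eta$ an integer, and put

$$\delta\triangleq\eta^4,\qquad y\triangleq\delta m.$$

We take $m$ large in terms of $\eta$, so that every $o(m)$ term is at most $\eta^2y$. Call $Y\subseteq I$ *admissible* if

$$|Y|\le4y\qquad\text{and}\qquad\sum_{j\in Y\cap I^*}\ \sum_{l\in Y\setminus\{j\}}B_{jl}^2\le144\,\delta y.$$

If each element of $I$ is put in $Y$ independently with probability $\delta$, the two left-hand sides have means at most $y$ and $36\delta y$. By Markov's inequality, $Y$ is then admissible with probability at least $\frac12$.

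The next lemma is the only place where the sign condition in (2) is used.

**Lemma 4.** Let $Y$ be admissible. There are a set $Y'\subseteq Y$ and a nonempty set $\mathcal H\subseteq\mathcal G$, whose members agree outside $Y'$, such that

$$|Y\setminus Y'|=O(\eta y),\qquad\ln|\mathcal H|\ge|Y'|\ln2-O(\eta y).$$

Moreover, for some constants $\tau_j>0$ and $\gamma_j$, every $\sigma\in\mathcal H$ satisfies

$$w_j(\sigma)=\tau_j\big(\sigma_j+\gamma_j+f_j(\sigma)\big)\quad(j\in Y'),\qquad\text{where }\ \|f(\sigma)\|^2=O(\eta^2y).\tag{6}$$

**Proof.** Put $Y^*\triangleq Y\cap I^*$ and $b_j\triangleq B_{jj}$. Take the $Y^*\times Y$ submatrix of $B$ and replace the entries $b_j$ by zero. By (F4), the result is the sum of a matrix $B'$ of spectral norm at most $\eta$ and a matrix of rank at most $144\eta^2y$. Thus

$$\widehat w_j(\sigma)=b_j\sigma_j+e_j(\sigma)+r_j(\sigma)\quad(j\in Y^*),\qquad e(\sigma)\triangleq B'\sigma_Y,\qquad\|e(\sigma)\|^2\le4\eta^2y.\tag{7}$$

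By Lemma 3(b), once $\sigma_{I\setminus Y}$ is fixed, the remainder $r(\sigma)$ lies in an affine subspace of dimension $O(\eta^2y)$.

Partition $\mathcal G$ into classes according to $\sigma_{I\setminus Y}$ and the truth values of the inequalities $r_j(\sigma)\ge s$, where $j\in Y^*$ and $s\in\eta\mathbb Z\cap[-7,7]$. There are $O(y/\eta)$ such inequalities. By (F3), the number of classes is at most
$$2^{|I\setminus Y|}\exp\big(O(\eta^2\ln(1/\eta)\,y)\big)\le 2^{|I\setminus Y|}e^{O(\eta y)}.$$
Define the *deficit* of a class $\mathcal C$ to be $|Y|\ln2-\ln|\mathcal C|$. By (4) and Jensen's inequality, the class of a uniformly random member of $\mathcal G$ has expected deficit $O(\eta y)$.

Call $j\in Y^*$ *regular* for $\mathcal C$ if both values of $\sigma_j$ occur among the members of $\mathcal C$ with $|e_j(\sigma)|\le\frac18$. If $j$ is not regular, then under the uniform distribution on $\mathcal C$ either $|\mathbb E\sigma_j|>\frac12$ or $\mathbb Ee_j^2\ge\frac1{256}$. By (F2) and (7), the number of irregular indices is at most $8$ times the deficit plus $O(\eta^2y)$.

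Let $j$ be regular for $\mathcal C$. Since $\sigma_j\widehat w_j(\sigma)\ge0$, some member of $\mathcal C$ has $r_j\ge-b_j-\frac18$, and some member has $r_j\le b_j+\frac18$. As $|b_j|\le6$, the definition of the classes confines $r_j$ on $\mathcal C$ to one interval of length $\eta$. It follows that $|r_j|\le b_j+\frac14$ throughout $\mathcal C$. If in addition $b_j<\frac14$ and $|e_j(\sigma)|\le\frac18$, then (7) gives
$$|\widehat w_j(\sigma)|\le|b_j|+b_j+\tfrac38<1.$$

Lemma 3(a) therefore shows that every $j\in Y^*$ with $b_j<\frac14$ satisfies
$$\beta\le\mathbb P(j\text{ is irregular for the class of }\sigma)+\mathbb P\big(|e_j(\sigma)|>\tfrac18\big)$$
for $\sigma$ uniform on $\mathcal G$. Summing over $j$, we find that there are only $O(\eta y)$ such indices.

Now choose a class $\mathcal C$ with deficit $O(\eta y)$. Let $Y'$ consist of its regular indices with $b_j\ge\frac14$, and let $\mathcal H$ consist of its members having the most frequent restriction to $Y\setminus Y'$. The two size estimates follow. Finally, divide (7) by $b_j$. Since each $r_j$, $j\in Y'$, varies by at most $\eta$ on $\mathcal H$, we obtain (6) with $\tau_j=b_jt_j$. $\square$

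The weights $\tau_j$ depend on $I$, and their ratios are uncontrolled. To compare different active sets, we need a consequence of (6) in which they do not appear. For disjoint index sets $K$ and $Y$, put

$$L(K,Y)\triangleq\big\{v\in T_K\ \big|\ Qv\in\operatorname{span}\{a_i\mid i\in K\cup Y\}\big\}.$$

Given pairwise disjoint sets $K,Y_1,Y_2$, call subspaces $V_1\subseteq L(K,Y_1)$ and $V_2\subseteq L(K,Y_2)$ a *negative pair* if $Q$ is negative definite on each of them and

$$|v_1^TQv_2|\le\tfrac14\,|v_1^TQv_1|^{1/2}\,|v_2^TQv_2|^{1/2}\qquad(v_1\in V_1,\ v_2\in V_2).\tag{8}$$

Taking the maximum over all negative pairs, define
$$\Delta(K,Y_1,Y_2)\triangleq|Y_1|+|Y_2|-\max\,(\dim V_1+\dim V_2).$$

**Lemma 5.** If an admissible set $Y$ is partitioned into $Y_1$ and $Y_2$, then $\Delta(I\setminus Y,Y_1,Y_2)\le O(\eta y)$.

**Proof.** Take $Y'$ and $\mathcal H$ from Lemma 4. Number the elements of $Y'$ as $1,\dots,k$ so that $\tau_1\ge\dots\ge\tau_k$, and put $D\triangleq\operatorname{diag}(\tau_j)$. For $\sigma$ uniform on $\mathcal H$, let $d_i\triangleq\sigma_i-\mu_i$, with $\mu_i$ as in (F2). These variables have mean zero, are mutually orthogonal, and satisfy $\mathbb Ed_i^2\le1$. Define

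$$v^i\triangleq\mathbb E[d_i\,x(\sigma)],\qquad\omega^i\triangleq\mathbb E[d_i\,w(\sigma)],\qquad U_{ji}\triangleq\mathbb E[d_i\sigma_j],\qquad N_{ji}\triangleq\mathbb E[d_if_j(\sigma)]$$

for $1\le i,j\le k$. By (2) and (6),

$$Qv^i+A_I^T\omega^i=0,\qquad A_{I\setminus Y'}v^i=0,\qquad a_j^Tv^i=U_{ji},\qquad\omega^i_j=\tau_j(U+N)_{ji}.\tag{9}$$

The matrix $U$ is lower triangular, with $U_{jj}=1-\mathbb E\mu_j^2$. By Bessel's inequality, its rows have norm at most $1$, and $\|N\|_F^2\le\mathbb E\|f\|^2=O(\eta^2y)$. Writing $\mathrm{Id}$ for the identity matrix, we get from (F2)
$$\|U-\mathrm{Id}\|_F^2\le2\sum_j(1-U_{jj})=O(\eta y).$$

Put $\widetilde U\triangleq D^{1/2}UD^{-1/2}$ and $\widetilde N\triangleq D^{1/2}ND^{-1/2}$. Because the weights are nonincreasing, conjugating $U$ by $D^{1/2}$ or by $D$ preserves its diagonal and does not enlarge any entry. Thus

$$\|\widetilde U-\mathrm{Id}\|_F^2=O(\eta y),\qquad\|DUD^{-1}\|_F^2\le k\le 4y.\tag{10}$$

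The entries of $\widetilde N$ may be very large, and we control them through the symmetry of $Q$. By (9), the symmetric matrix with entries $-(v^l)^TQv^i$ equals $U^TD(U+N)$. Hence $U^TDN$ is symmetric, and so is
$$S\triangleq\widetilde U^T\widetilde N=D^{-1/2}\,U^TDN\,D^{-1/2}.$$
The matrix $S$ is similar to $D^{-1}U^TDN=(DUD^{-1})^TN$. By (F4) and (10), the moduli of its eigenvalues sum to $O(\eta y)$. Since $S$ is symmetric, these moduli are its singular values.

Each of $S$, $\widetilde U-\mathrm{Id}$ and $\widetilde U^T-\mathrm{Id}$ therefore has norm at most $\frac1{20}$ on a subspace of codimension $O(\eta y)$ in $\mathbb R^k$. Let $\Xi$ consist of those $\xi$ in the first two subspaces for which $\widetilde N\xi$ lies in the third. Then $\dim\Xi\ge k-O(\eta y)$, and for $\xi\in\Xi$,
$$\tfrac{19}{20}\|\widetilde N\xi\|\le\|S\xi\|\le\tfrac1{20}\|\xi\|.$$
Consequently $g(\xi)\triangleq(\widetilde U+\widetilde N)\xi$ satisfies

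$$\|g(\xi)\|\ge\tfrac12\|\xi\|\qquad\text{and}\qquad\|\widetilde U\xi-g(\xi)\|\le\tfrac15\|g(\xi)\|\qquad(\xi\in\Xi).\tag{11}$$

Let $v(\xi)\triangleq\sum_i\tau_i^{-1/2}\xi_iv^i$ and $\omega(\xi)\triangleq\sum_i\tau_i^{-1/2}\xi_i\omega^i$. By (9),
$$g(\xi)=D^{-1/2}\omega_{Y'}(\xi)\qquad\text{and}\qquad -v(\xi)^TQ\,v(\xi')=(\widetilde U\xi)^Tg(\xi').$$
Together with (11), this gives $-v(\xi)^TQv(\xi)\ge\frac45\|g(\xi)\|^2$ on $\Xi$. In particular, $v(\cdot)$ is injective there.

Let $V_1$ be the image under $v(\cdot)$ of $\{\xi\in\Xi\mid\omega_{Y_2}(\xi)=0\}$, and define $V_2$ symmetrically. By (9), $V_a\subseteq L(I\setminus Y,Y_a)$ for $a=1,2$. Also
$$\dim V_1+\dim V_2\ge2\dim\Xi-|Y|\ge|Y|-O(\eta y).$$
If $\xi$ and $\xi'$ correspond to vectors of $V_1$ and $V_2$, then $g(\xi)$ and $g(\xi')$ have disjoint supports. By (11), $|v(\xi)^TQv(\xi')|\le\frac15\|g(\xi)\|\,\|g(\xi')\|$, which implies (8). $\square$

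## 4 Three Overlapping Active Sets.

A quadratic function on a triangle cannot have a strict local minimizer in the interior of each of the three edges; see [13] for such obstructions in evolutionary games. The following lemma plays the same role for blocks of constraints. It holds for every program (1).

**Lemma 6.** Let $K,Y_1,Y_2,Y_3$ be pairwise disjoint, and for $a\ne b$ put
$$\Phi_{ab}\triangleq\Delta(K,Y_a,Y_b)+\operatorname{ind}(K\cup Y_a\cup Y_b).$$

(a) We have $\Phi_{12}+\Phi_{13}+\Phi_{23}\ge|Y_3|$.

(b) Changing the membership of one index changes each $\Phi_{ab}$ by at most $6$.

**Proof.** (a) Let $Z\triangleq L(K,\emptyset)$. Since $u^TQv=0$ for $u\in T_K$ and $v\in Z$, the form $Q$ is well defined on $T_K/Z$, and negative definite subspaces of $T_K$ map injectively to this quotient. Moreover, $\dim\big(L(K,Y_a)/Z\big)\le|Y_a|$.

Choose an optimal negative pair for each of the three pairs $\{a,b\}$. For each $a$, this gives two subspaces of $L(K,Y_a)/Z$. Let $\overline V_a$ be their intersection. Counting dimensions gives
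$$\sum_a\dim\overline V_a\ge\sum_a|Y_a|-\sum_{a<b}\Delta(K,Y_a,Y_b).$$
For $v_a\in\overline V_a$, put $s_a\triangleq|v_a^TQv_a|^{1/2}$. By (8),
$$(v_1+v_2+v_3)^TQ(v_1+v_2+v_3)\le-\sum_as_a^2+\tfrac12\sum_{a<b}s_as_b\le-\tfrac12\sum_as_a^2.$$
The sum of the $\overline V_a$ is thus direct, and $Q$ is negative definite on it. Hence
$$\sum_a\dim\overline V_a\le\operatorname{ind}(K)\le\operatorname{ind}(K\cup Y_1\cup Y_2)+|Y_1|+|Y_2|,$$
and (a) follows.

(b) Suppose that the index $j$ is moved. The subspace
$$\big\{v\in T_{K\cup\{j\}}\ \big|\ Qv\in\operatorname{span}\{a_i\mid i\in(K\cup Y_a)\setminus\{j\}\}\big\}$$
does not depend on where $j$ lies. It has codimension at most $2$ in both the old and the new $L(K,Y_a)$. Intersecting a negative pair with these subspaces loses at most $4$ dimensions in total. Each of $|Y_a|+|Y_b|$ and the index term changes by at most $1$. $\square$

The family $\mathcal F$ need not contain three active sets that overlap exactly as in Lemma 6. Part (b) lets us use concentration of measure to avoid having to find them.

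**Proof of Theorem 2.** Place each index in $\{1,\dots,m\}$ independently in $K$ with probability $\frac23(1-\delta)$, in each of $Y_1,Y_2,Y_3$ with probability $\delta/3$, and otherwise in none of these sets.

The random set $I\triangleq K\cup Y_1\cup Y_2$ takes each possible value with probability $2^{|I|}/3^m$. The fraction of the $2^{|I|}$ sign vectors realized by $\mathcal F$ therefore has mean $\rho$. This fraction is at most $1$, so $I$ is rich with probability at least $\rho/2$. Given $I$, each of its elements lies in $Y_1\cup Y_2$ independently with probability $\delta$. Thus, with probability at least $\rho/4$, the set $I$ is rich and $Y_1\cup Y_2$ is admissible.

A rich set has index $o(m)$. By Lemma 5, there is an absolute constant $C$ such that
$$\mathbb P(\Phi_{12}\le C\eta y)\ge\rho/4=e^{-o(m)}$$
for all large $m$. By Lemma 6(b) and (F5), it follows that $\mathbb E\Phi_{12}\le C\eta y+o(m)$.

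On the other hand, the three variables $\Phi_{ab}$ have the same distribution. Lemma 6(a) gives $3\,\mathbb E\Phi_{12}\ge\mathbb E|Y_3|=y/3$. Dividing by $y=\delta m$ and letting $m\to\infty$, we obtain $\frac19\le C\eta$. Since $\eta$ can be taken arbitrarily small, this is a contradiction. $\square$

The proof relies on the two bounds of a constraint being parallel, since this makes the multipliers essentially linear in the sign vector. For one-sided constraints we have no substitute for Lemma 3, and we leave the following statement open.

**Conjecture:** There is an $\varepsilon>0$ such that every quadratic program with $m$ linear inequality constraints has at most $(2-\varepsilon)^m$ local minimum values.

## 5 Applications of Results.

Throughout this section, $\varepsilon$ is the constant of Theorem 2.

### 5.1 Faces of a prescribed dimension.

All vertices of a cube can be local minimizers. In contrast, the saving is exponential for the faces of any dimension proportional to $m$ whose codimension is also proportional to $m$.

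**Corollary 7.** Let $0\le r\le m$ and $k\triangleq\min(r,\lfloor(m-r)/2\rfloor)$. The local minimizers of (1) with exactly $r$ inactive constraints have at most
$$(3k+1)\,(1-\varepsilon/3)^{3k}\,\binom mr2^{m-r}$$
distinct values.

**Proof.** Select one such minimizer for each value, and record its active set and signs as a vector in $\{-1,0,1\}^m$. Choose uniformly a vector $s$ with $r$ zero entries. Then choose a set $J$ consisting of $k$ random zero positions and $2k$ random nonzero positions of $s$. Given $J$ and the entries outside $J$, the vector $s_J$ is uniform on a set of size $\binom{3k}k4^k\ge3^{3k}/(3k+1)$.

Outside $J$, turn the active constraints into equations and delete the others. The selected points that agree with $s$ outside $J$ remain local minimizers. By Theorem 2, there are at most $(3-\varepsilon)^{3k}$ of them. Hence $s$ is one of the recorded vectors with probability at most $(3k+1)(1-\varepsilon/3)^{3k}$. $\square$

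### 5.2 Sums of piecewise linear-quadratic functions.

For $i=1,\dots,m$, let $\mathcal P_i$ be a finite polyhedral complex with $f_i$ nonempty cells of all dimensions. Suppose that it contains $e_i$ pairwise disjoint bounded edges. Let $\varphi_i$ be a function on the union of these cells that is quadratic on each closed cell. Consider the minimization, over its domain, of

$$\psi(x)\triangleq q(x)+\sum_{i=1}^m\varphi_i(M_ix)-\max_{1\le j\le k_2}\psi_{2j}(x),\tag{12}$$

where the $M_i$ are matrices and $q$ and the $\psi_{2j}$ are arbitrary quadratic functions. Counting cells as in [5, 7] bounds the number of d-stationary values by $k_2\prod_if_i$.

**Proposition 8.** The function (12) has at most $k_2\prod_{i=1}^m(f_i-\varepsilon e_i)$ local minimum values.

**Proof.** A local minimizer remains one when the maximum in (12) is replaced by an active maximand, so we may take $k_2=1$. Divide the cells of $\mathcal P_i$ into $e_i$ triples, each an edge with its endpoints, and $f_i-3e_i$ single cells. Classify each local minimizer $x$ by the groups containing the cells in whose relative interiors the points $M_ix$ lie.

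Fix a class, and let $J$ be the set of indices at which the group is a triple. For $i\in J$, constrain $M_ix$ to the edge. For $i\notin J$, constrain it to the affine hull of the cell. The points of the class are then local minimizers of one quadratic program with $|J|$ two-sided constraints and some equations. They have at most $(3-\varepsilon)^{|J|}$ values. Summing over the classes gives $\prod_i\big((3-\varepsilon)e_i+f_i-3e_i\big)$. $\square$

This covers quadratic programs over products of polytopes. It also covers univariate penalties with $k\ge2$ breakpoints, for which $f_i=2k+1$ and $e_i=\lfloor k/2\rfloor$. In the latter case the cell count is exact for d-stationary values. Indeed, $\sum_{j=1}^k\max(t-j+\frac12,0)-\frac12t^2$ has a d-stationary point in each of its $2k+1$ relatively open cells, and direct sums can be perturbed as in Proposition 1.

### 5.3 Functions with few quadratic pieces.

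We close by showing that the gap between the two kinds of values depends on the structure of the program. If only the number of distinct quadratic pieces is prescribed, the two growth rates coincide. This determines the growth rate in [5, Proposition 2(a)] for unconstrained programs.

**Proposition 9.** A piecewise linear-quadratic function on $\mathbb R^n$ with $k$ distinct quadratic pieces has at most $(3^k-1)/2$ d-stationary values. For $n=k$, it can have $\Omega(3^k/\sqrt k)$ local minimum values.

**Proof.** Join two pieces by an edge if their difference is a product of two affine functions, and fix such a factorization for each edge. Fix also a spanning tree of each connected set of pieces. Refine the polyhedral subdivision to a hyperplane arrangement. Distinct pieces on adjacent chambers agree on a hyperplane and so are joined. Hence the pieces on the chambers containing a given point $x$ form a connected set $I$.

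For each edge of the tree of $I$, choose a factor that vanishes at $x$. On the affine subspace where the chosen factors vanish, all pieces in $I$ coincide. If $x$ is d-stationary, it is a stationary point of this common quadratic function on the subspace, which determines its value. There are at most $\sum_{I\ne\emptyset}2^{|I|-1}=(3^k-1)/2$ choices.

For the lower bound, let $j\le k$ be an odd integer nearest to $2k/3$, put $a\triangleq1/(j-\frac12)$, and define
$$\psi(x)\triangleq a\|x\|^2-2\sum_ix_i-\big(\text{the $j$th largest of }x_1^2,\dots,x_k^2\big).$$
Take $|I|=j$ and $\sigma\in\{\pm1\}^I$ with $s\triangleq\sum_i\sigma_i>0$. Let $x_i=2s\sigma_i/a$ for $i\in I$ and $x_i=1/a$ otherwise. Near $x$, the function $\psi$ is the maximum of the pieces indexed by $I$. Their gradients sum to zero with the positive weights $\lambda_i=a(1-\sigma_i/(2s))$, and $\sum_i\lambda_i=1$.

The critical directions $v$ have $\sigma_iv_i$ equal to a common number $t$ for $i\in I$. On these directions, the quadratic part of the Lagrangian is $(aj-1)t^2+a\sum_{i\notin I}v_i^2$, which is positive definite. We thus obtain $\binom kj2^{j-1}=\Omega(3^k/\sqrt k)$ nondegenerate local minimizers. A small generic linear term makes their values distinct. $\square$
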